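# $k$-Contraction and Its Failure in Nonlinear Sign-Stable Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth tridiagonal systems on $\mathbb R^n$ in which neighbors act on each other with opposite signs and with strengths in an interval $(s_1,s_2)$, where $0<s_1<s_2$, and every variable is damped at rate at least $d>0$. We show that the damping needed to make all such chains $k$-contracting, uniformly on $\mathbb R^n$, is
$$(s_2-s_1)\frac{\sin(\pi k/n)}{\pi k/n}+o(1)$$
as $n\to\infty$, uniformly in $k$. The Euclidean metric attains this asymptotic value. For every $n\ge3$, we also show that any smooth orientation-preserving, volume-nonincreasing embedding of an $(n-1)$-ball can be approximated by rescaled first-return maps of chains with small positive damping. In particular, under such damping, $k$-contraction can fail along a periodic orbit for all $k<n$.

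## I. Introduction

Contraction theory deduces the global behavior of a nonlinear system from its variational equation [11]. Its extension to $k$-dimensional volumes, called $k$-contraction [12], [19], gives a hierarchy of weaker properties. A $1$-contracting system forgets its initial condition, a time-invariant $2$-contracting system has no periodic orbits, and an $n$-contracting system in $\mathbb R^n$ shrinks volume.

Sufficient conditions for $k$-contraction have been derived from generalized Lyapunov inequalities [5] and, for Lurie systems, from Riccati inequalities [13]. Ofir, Slotine and Margaliot [14] extended the latter approach to generalized Lurie systems (GLSs) and to state-dependent metrics. They illustrate the use of such a metric on a chain of agents with couplings of opposite signs. A diagonal metric $\Theta(x)$ removes the couplings from the symmetric part of the Jacobian. The price is a term $\dot\Theta\Theta^{-1}$, which bounds on the couplings do not control.

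This raises a question: *is that term an artifact, or does such a chain need a definite amount of damping in order to be $k$-contracting?*

Earlier results point both ways. If neighbors act on each other with equal signs, then bounded solutions converge, by Smillie's theorem [17]. If the signs are opposite and the chain is linear, then any positive damping makes it stable [15]. On the other hand, an everywhere Hurwitz Jacobian does not imply global stability [3], [6], and it was recently shown to allow periodic orbits already in $\mathbb R^3$ [4]. Those works, however, do not prescribe a sign pattern or bounds on the couplings.

Here, we answer the question in two parts. First, we determine the required damping asymptotically for long chains and all $k$, where $k$-contraction is understood uniformly on $\mathbb R^n$. To leading order it depends only on $k/n$ and on the *width* of the coupling interval. Second, we show that for any $n\ge3$, weakly damped chains approximate every orientation-preserving, volume-nonincreasing return map of an $(n-1)$-ball. This holds however narrow the coupling interval is. Universality in this sense is known for maps in Newhouse domains [18] and for steady Euler flows [2]. We know of no earlier result of either kind for these chains.

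We write $e_1,\dots,e_n$ for the canonical basis, $\|\cdot\|$ for the Euclidean operator norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\operatorname{sr}$ for the spectral radius. The matrix $L$ has ones on the subdiagonal and zeros elsewhere. We set $\operatorname{sinc}u:=\sin(\pi u)/(\pi u)$. Smooth means $C^\infty$, and smooth convergence means locally uniform convergence of all derivatives.

## II. Preliminaries

### A. Compound matrices and $k$-contraction

The multiplicative compound $A^{(k)}$ is the matrix of $k$-minors of $A$. It satisfies $(AB)^{(k)}=A^{(k)}B^{(k)}$ and $\|A^{(k)}\|=\sigma_1(A)\cdots\sigma_k(A)$. Its spectral radius is the product of the $k$ largest moduli of eigenvalues of $A$.

Let $\varphi^t$ be the flow of $\dot x=h(x)$. We call the system *$k$-contracting* if there are $c,\eta>0$ such that
$$\|(D\varphi^t(x))^{(k)}\|\le ce^{-\eta t}\qquad\text{for all }t\ge0,\ x\in\mathbb R^n.\tag{1}$$
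This is the infinitesimal notion of [5]. It is also what the test in [14] delivers, for any metric with $\Theta$ and $\Theta^{-1}$ bounded. In particular, (1) holds if the sum of the $k$ largest eigenvalues of $(Dh+Dh^{\mathsf T})/2$ is everywhere at most $-\eta$ [12].

### B. Singular values under perturbation

If $A=\hat A+A_1+A_2$ and $\operatorname{rank}A_1\le r$, then Weyl's inequalities [10, Thm. 3.3.16] give
$$\sigma_j(A)\ge\sigma_{j+r}(\hat A)-\|A_2\|.\tag{2}$$

### C. Product formulas for flows

Let $\mathcal S$ be a set of smooth self-maps of $\mathbb R^m$ that contains the identity and is closed under composition and smooth limits. Call a vector field *tangent* to $\mathcal S$ if each of its forward flow maps is, on every compact subset of its domain, a smooth limit of maps in $\mathcal S$. We use two standard facts.

* **(F1)** The tangent fields form a closed convex cone.
* **(F2)** If a smooth path of diffeomorphisms starts at the identity and its generating field is tangent at every time, then its endpoint is in $\mathcal S$.

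Both follow from continuous dependence, the Lie–Trotter formula, and the convergence of one-step methods, applied to an equation together with its variational equations.

## III. Sign-stable chains

Fix $0<s_1<s_2$ and let $\Delta:=s_2-s_1$. A *chain* of length $n$ is a smooth system
$$\dot x_i=h_i(x_{i-1},x_i,x_{i+1}),\qquad i=1,\dots,n,\tag{3}$$
with $x_0$ and $x_{n+1}$ absent, whose derivatives $h_{i,j}:=\partial h_i/\partial x_j$ satisfy
$$s_1<h_{i+1,i}<s_2,\qquad s_1<-h_{i,i+1}<s_2\tag{4}$$
everywhere. This is the class in [14, Sec. V-A]. We call the quantities in (4) *couplings*. A chain is *$d$-damped* if $h_{i,i}\le-d$ for all $i$ and $x$.

As observed in [14], a diagonal $\Theta(x)$ makes $\Theta\,Dh\,\Theta^{-1}$ equal to $\operatorname{diag}(h_{i,i})$ plus a skew-symmetric matrix. Hence every eigenvalue of the Jacobian of a $d$-damped chain has real part at most $-d$. If the ratios $h_{i,i+1}/h_{i+1,i}$ are constant, then so is $\Theta$, and any $d>0$ gives $1$-contraction. For the whole class, define
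$$d_{n,k}:=\inf\{d>0:\text{ every $d$-damped chain of length $n$ is $k$-contracting}\}.$$

## IV. Main results

### A. The damping threshold

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $1\le k\le n$,*
$$\Delta\operatorname{sinc}\frac kn-Cs_2\sqrt{\frac{\log n}{n}}\ \le\ d_{n,k}\ \le\ \frac\Delta k\sum_{j=1}^k\cos\frac{j\pi}{n+1}.\tag{5}$$
*Consequently, $d_{n,k}=\Delta\operatorname{sinc}(k/n)+o(1)$ as $n\to\infty$, uniformly in $k$.*

*Proof.* The symmetric part of $Dh$ is $\operatorname{diag}(h_{i,i})+Q$. Here $Q$ is symmetric and tridiagonal, with zero diagonal and entries in $[-\Delta/2,\Delta/2]$. The sum of the $k$ largest eigenvalues is convex in $Q$, so it is maximal at a vertex of this box. Each vertex is similar, by a diagonal matrix of signs, to $\frac\Delta2(L+L^{\mathsf T})$, whose eigenvalues are $\Delta\cos\frac{j\pi}{n+1}$. This proves the upper bound. Comparison with an integral shows that this bound equals $\Delta(\operatorname{sinc}(k/n)+O(1/n))$.

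For the lower bound we may assume $n\ge4$ and $k\le m:=n-1$. Rescale time so that $s_2=1$. Fix $s_1<b<a<1$ and define the $m\times m$ matrices
$$M:=aL-bL^{\mathsf T},\qquad M':=bL-aL^{\mathsf T}=DM^{\mathsf T}D,$$
where $D:=\operatorname{diag}((-1)^i)$. All constants in Steps 1 and 2 are absolute.

*Step 1: over moderate times, the chain expands like a ring.* Let $\hat M$ be obtained from $M$ by replacing $L$ with the cyclic shift. It is normal, and its eigenvalues have real parts $(a-b)\cos(2\pi l/m)$, $l=0,\dots,m-1$. Thus, for $T\ge1$ and $j\le m$,
$$\sigma_j(e^{T\hat M})\ge e^{T(a-b)\cos(\pi j/m)}\ge e^{-T}.$$

Let $q:=\lceil8T\rceil$. Since $\|M\|,\|\hat M\|\le2$, the degree-$q$ Taylor polynomials of $e^{TM}$ and $e^{T\hat M}$ have errors at most $e^{2eT-q}\le e^{-T}/4$. The difference of these polynomials has range in $\sum_{i<q}M^i\operatorname{range}(M-\hat M)$, so its rank is at most $2q$. By (2),
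$$\sigma_j(e^{TM})\ge\tfrac12\sigma_{j+2q}(e^{T\hat M})\qquad\text{if }j+2q\le m.$$
For the remaining $j$ we use $\sigma_j(e^{TM})\ge e^{-T(a-b)}$, which holds because the symmetric part of $M$ has norm at most $a-b$. In both cases,
$$\frac1T\log\sigma_j(e^{TM})\ge(a-b)\cos\frac{\pi j}m-\frac{2\pi q}m-\frac{\log2}T.$$
Average this over $j\le k$. Since $\binom mk\le n^k$, there are index sets $\alpha,\beta$ of size $k$ whose minor $\mu:=\det e^{TM}[\alpha,\beta]$ satisfies
$$\frac{\log|\mu|}{kT}\ge(a-b)\operatorname{sinc}\frac kn-O\Big(\frac Tn+\frac{\log n}T\Big).\tag{6}$$
Take $T:=\sqrt{n\log n}$. It remains to construct, for each $0<d<\log|\mu|/(kT)$, a $d$-damped chain that is not $k$-contracting. Letting $a\uparrow s_2$ and $b\downarrow s_1$ then gives (5).

*Step 2: periodic coefficients sustain the expansion.* Let $\Pi_\alpha,\Pi_\beta$ be the coordinate projections. Apply in turn the matrices
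$$M,\qquad M-\epsilon^{-2}(I-\Pi_\alpha),\qquad M',\qquad M-\epsilon^{-2}(I-\Pi_\beta),$$
each shifted by $-dI$, for times $T,\epsilon,T,\epsilon$. As $\epsilon\to0$, the transition matrix tends to
$$e^{-2dT}\,\Pi_\beta e^{TM'}\Pi_\alpha e^{TM}.$$
We have $\det e^{TM'}[\beta,\alpha]=\pm\mu$. So the limit has exactly $k$ nonzero eigenvalues, and their product has modulus $e^{-2dkT}\mu^2>1$.

Fix a small $\epsilon$, extend periodically, and mollify in time. We obtain a smooth periodic tridiagonal $A(t)$ with couplings in $[b,a]$ and diagonal entries at most $-d$, whose monodromy matrix $R$ has $\operatorname{sr}R^{(k)}>1$.

*Step 3: one more agent makes the system autonomous.* For $K\ge d$, let
$$A_K(t):=\begin{bmatrix}A(t)&-be_m\\ be_m^{\mathsf T}&-K\end{bmatrix}.$$
Over one period, solutions of $\dot z=A_Kz$ are bounded uniformly in $K$, and $z_n(t)=e^{-Kt}z_n(0)+O(1/K)$. Hence the monodromy matrix $R_K$ tends to $\operatorname{diag}(R,0)$, and $\operatorname{sr}R_K^{(k)}>1$ for large $K$.

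We next find a solution with positive entries. Put $b_i:=-(A_K)_{i,i+1}$, $\omega_i:=K^{n-i}z_i/z_n$ and $\theta:=-Kt$. For bounded $\omega$,
$$\frac{d\omega_i}{d\theta}=b_i\omega_{i+1}-\omega_i+O(1/K)\quad(i<n),\qquad\frac{d\log z_n}{d\theta}=1+O(1/K).$$
For large $K$, this field points strictly into the box $(s_1/2)^{n-i}\le\omega_i\le(2s_2)^{n-i}$, $i<n$. Start in the box at $t=1$ with $z_n=1$. Then all entries of $z(t)$ are bounded below by a positive constant for $t\le1$.

Each $\gamma_j(t):=\int_0^tz_j$ is therefore a smooth coordinate on the half-line $t<1$, and it maps $(-\infty,0]$ onto itself. For $|i-j|\le1$, define $\phi_{ij}(\gamma_j(t)):=(A_K)_{ij}(t)$ for $t\le0$. Extend $\phi_{ij}$ smoothly to $\mathbb R$ without enlarging its range. Then
$$h_i(x):=z_i(0)+\sum_{|i-j|\le1}\int_0^{x_j}\phi_{ij}(u)\,du\tag{7}$$
is a $d$-damped chain.

For $t\le0$ we have $\frac d{dt}h(\gamma)=A_Kz=\dot z$, and also $h(\gamma(0))=z(0)$. Thus $\gamma$ is a solution there, and $Dh(\gamma(t))=A_K(t)$. If $\tau$ is the period of $A$, then $D\varphi^{N\tau}(\gamma(-N\tau))=R_K^N$ for all $N\ge1$. This violates (1). ∎

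**Remark 1.** The chains (7) are sums of functions of one variable, so the threshold is asymptotically the same for that smaller class. Since they violate (1) itself, no state-dependent metric that is uniformly equivalent to the Euclidean one can improve the leading term in (5).

**Remark 2.** Step 1 is a $k$-volume version of the principle that the transients of a Toeplitz matrix follow its symbol rather than its eigenvalues [16]. Using a decaying variable as a clock, as in Step 3, is an idea familiar from [6].

### B. Return maps

The expansion in Theorem 1 occurs along arbitrarily long transients. Our second result concerns recurrent motion. Let $m:=n-1$, and let $B$ be the closed unit ball of $\mathbb R^m$.

**Theorem 2.** *Let $n\ge3$. Let $F$ be a smooth embedding of a neighborhood of $B$ into $\mathbb R^m$ with $0<\det DF\le1$, and let $B'$ be a closed ball whose interior contains $B\cup F(B)$. For every integer $r\ge1$ and every $\varepsilon>0$, there are $d>0$, a $d$-damped chain of length $n$, and an affine embedding $\iota:\mathbb R^m\to\mathbb R^n$ with the following properties. The disk $\iota(B')$ is transverse to the flow, its first-return map $P$ is defined and smooth on $\iota(B)$, and*
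$$\|\iota^{-1}\circ P\circ\iota-F\|_{C^r(B)}<\varepsilon.$$

The proof perturbs an undamped chain near a long periodic orbit, in the spirit of Franks' lemma [8]. The difficulty is that each equation may involve only neighboring variables, and its derivatives may change only slightly.

We first set up notation. Rescale time so that $s_1<1<s_2$. A *reference* is a chain $f$ together with a nonconstant solution $\gamma$, where $f_{i,i}\equiv0$ and the couplings of $f$ lie in a compact subinterval of $(s_1,s_2)$. Let $z:=\dot\gamma$, and let $U(t)$ be the fundamental matrix along $\gamma$, so that $z(t)=U(t)z(0)$. Let $\Pi$ be the orthogonal projection onto $E:=z(0)^\perp\cong\mathbb R^m$.

At times when $z_3,\dots,z_n$ are nonzero, define for $2\le i\le n-1$
$$v_i:=\Pi U^{-1}e_i,\qquad \ell_i:=\Big(e_{i-1}-\frac{z_{i-1}}{z_{i+1}}e_{i+1}\Big)^{\!\mathsf T}U,\qquad\hat\ell_i:=\Big(e_i-\frac{z_i}{z_{i+1}}e_{i+1}\Big)^{\!\mathsf T}U.$$
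Both functionals annihilate $z(0)$. At equal times, $\ell_iv_i=0$ and $\hat\ell_iv_i=1$.

A *control* is a time-varying vector field on $E$, supported at such times, of the form
$$Y(t,y)=\sum_{i=2}^{n-1}G_i\big(t,\ell_i(t)y,\hat\ell_i(t)y\big)\,v_i(t).\tag{8}$$
We require that each $G_i(t,\xi,\zeta)$ is smooth and bounded with all its derivatives, vanishes for $(t,\xi)$ outside a compact set, and satisfies $\partial_\zeta G_i\le0$. The *size* of $Y$ is $\max_i\sup(|\partial_\xi G_i|+|\partial_\zeta G_i|)$. Let $P_Y$ be the map obtained by solving $\dot y=Y(t,y)$ across the time support of $Y$.

A reference is *closed* if $\gamma$ has minimal period $T$ and $U(T)=I$. A time $t\in(0,T)$ is then *free* if, for all $2\le i\le n-1$, we have $z_{i+1}(t)\ne0$ and the planar curve $(\gamma_{i-1},\gamma_{i+1})$ takes its value at $t$ only once per period. The free times form an open set.

**Lemma 1.** *Let $Y$ be a control of size at most $\delta$, supported in the free times of a closed reference. Let $\Gamma$ be the maximum of $|z_j/z_{i+1}|$ over $1\le j\le n$, $2\le i\le n-1$, and the time support of $Y$. For small $\rho>0$ there is a system $f^\rho$ of the form (3), with $f^\rho_{i,i}\le0$, whose couplings differ from those of $f$ by at most $\Gamma\delta+O(\rho)$. In the coordinate $x=\gamma(0)+\rho y$, $y\in E$, its Poincaré map near $\gamma(0)$ converges smoothly to $P_Y$ as $\rho\to0$.*

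*Proof.* Cover the time support by the interiors of finitely many disjoint compact intervals of free times. On each interval, $\gamma_{i+1}$ is strictly monotone. Define $\tau$ by $\gamma_{i+1}(\tau)=x_{i+1}$, and add to $f_i$ the function
$$\rho\,G_i\Big(\tau,\frac{x_{i-1}-\gamma_{i-1}(\tau)}\rho,\frac{x_i-\gamma_i(\tau)}\rho\Big),$$
extended by zero. In the $(x_{i-1},x_{i+1})$-plane, this function is supported within $O(\rho)$ of an arc that $\gamma$ visits only once. So for small $\rho$, different intervals give disjoint supports, and other parts of the orbit are unaffected. Its derivatives in $x_{i-1},x_i,x_{i+1}$ are
$$\partial_\xi G_i,\qquad\partial_\zeta G_i\le0,\qquad(\rho\,\partial_tG_i-z_{i-1}\partial_\xi G_i-z_i\partial_\zeta G_i)/z_{i+1}.$$
This proves the bounds.

Substitute $x=\gamma(t)+\rho U(t)y$ with $y\in\mathbb R^n$. By Taylor's formula, the equation for $y$ converges smoothly to
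$$\dot y=\sum_iG_i(t,\ell_iy,\hat\ell_iy)\,U^{-1}e_i.$$
Since $\ell_i$ and $\hat\ell_i$ annihilate $z(0)$, the projection $\Pi y$ follows the field $Y$.

At time $T$ the state is $\gamma(0)+\rho y(T)$. Near $\gamma(0)$, after rescaling space and time by $\rho$, the vector field converges smoothly to the constant $z(0)$. Hence the map that slides a point along its orbit to the section converges smoothly to $\Pi$. The trajectory stays within $O(\rho)$ of $\gamma$, and $T$ is the minimal period, so this is its first return to the section near $\gamma(0)$. ∎

Call a bounded open interval $\mathcal I$ *rich* for a reference if $z_3,\dots,z_n$ do not vanish on its closure and the maps
$$I+c\,v_i(t)\ell_i(t),\qquad c\in\mathbb R,\quad t\in\mathcal I,\quad2\le i\le n-1,\tag{9}$$
generate $SL(E)$. The next result shows that many weak passes through a rich interval can produce $F$.

**Lemma 2.** *Let $\mathcal I$ be rich and let $\delta>0$. Then $F|_B$ is a smooth limit of compositions $P_{Y^N}\circ\dots\circ P_{Y^1}$, where the controls $Y^j$ are supported in $\mathcal I$ and have size less than $\delta$.*

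*Proof.* Let $\mathcal S$ be the closure of the set of these compositions.

*Step 1: shears.* Fix $i$ and $t_0\in\mathcal I$. Let $G(\xi,\zeta)$ be bounded with all derivatives, compactly supported in $\xi$, and nonincreasing in $\zeta$. Let $\chi\ge0$ be a bump function in $\mathcal I$ with integral one. For $c>0$ and large $N$, the control $(c/N)\chi\,G(\ell_iy,\hat\ell_iy)v_i$ has size less than $\delta$. Its map is $\mathrm{id}+(c/N)\bar Y+O(N^{-2})$, where
$$\bar Y(y):=\int\chi\,G(\ell_iy,\hat\ell_iy)\,v_i\,dt.$$
Its $N$th iterate thus tends to the time-$c$ map of $\bar Y$. Concentrating $\chi$ at $t_0$ shows that the field $G(\ell_iy,\hat\ell_iy)v_i$, frozen at $t_0$, is tangent to $\mathcal S$.

Take $G$ independent of $\zeta$ and remove the support condition by a limit. Then $y\mapsto y+G(\ell_iy)v_i$ lies in $\mathcal S$ for every smooth $G$. By richness, $SL(E)\subset\mathcal S$. By conjugation, every field $G(\ell y)v$ with $\ell v=0$ is tangent.

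*Step 2: divergence-free fields.* The fields $(\ell y)^pv$ with $\ell v=0$ span the homogeneous divergence-free polynomial fields of degree $p$. This fact goes back to Andersén [1], and we recall a proof. The case $p=0$ is clear. For $p\ge1$, suppose that a linear functional $\Lambda$ on homogeneous fields of degree $p$ annihilates these shears. Write $\Lambda((\ell y)^pv)=Q(\ell)v$ for all $\ell,v$. Then $Q(\ell)$ is parallel to $\ell$. Since $m\ge2$, it follows that $Q(\ell)=c(\ell)\ell$ for a polynomial $c$. The fields $(\ell y)^pv$ span all homogeneous fields of degree $p$, so $\Lambda=c(\partial)\operatorname{div}/p!$. Hence $\Lambda$ annihilates every divergence-free field, as required.

Polynomial divergence-free fields are dense among smooth ones: approximate by polynomials, then correct the first component by integrating the divergence. By (F1), all divergence-free fields are tangent. By (F2), $V^{\pm1}\in\mathcal S$ whenever $V$ is joined to the identity by a smooth path of volume-preserving diffeomorphisms.

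*Step 3: fields with nonpositive divergence.* By Step 2, tangency of a field $X$ depends only on $\operatorname{div}X$. Let $\mathcal D:=\{-\operatorname{div}X:X\text{ tangent}\}$. This is a closed convex cone, since the divergence has a continuous right inverse. It is invariant under $q\mapsto q\circ V$ for $V$ as in Step 2.

Let $\psi\ge0$ be a bump function and let $\phi'=\psi$. Use $G=-G_0(\xi)\phi(\zeta)$ in Step 1, with cutoffs $G_0\ge0$ tending to $1$. This shows that $\psi(\hat\ell_iy)\in\mathcal D$, and hence that $\psi(y_1)\in\mathcal D$.

Now let $w_1,\dots,w_m$ be smooth functions of one variable with positive infima, and put $w:=\prod_{j\ge2}w_j(y_j)$. The diffeomorphism
$$V(y):=\Big(\frac{y_1-c}{w},\ \int_0^{y_2}w_2,\ \dots,\ \int_0^{y_m}w_m\Big)$$
preserves volume. Moving $c$ to $0$ and each $w_j$ linearly to $1$ joins it to the identity. So, if $\int\psi=1$, then $\mathcal D$ contains
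$$\int w_1(c)\,\frac1\epsilon\,\psi\Big(\frac{y_1-c}{\epsilon w}\Big)dc=w\int w_1(y_1-\epsilon wu)\,\psi(u)\,du.$$
As $\epsilon\to0$, this converges smoothly to $\prod_jw_j(y_j)$. By a further limit, $\mathcal D$ contains all isotropic Gaussians. By mollification, it contains all smooth $q\ge0$. Thus every field with nonpositive divergence is tangent.

*Step 4: the map $F$.* By the disk theorem [9, Ch. 8], there is a compactly supported isotopy $F_\tau$ of $\mathbb R^m$ with $F_0=\mathrm{id}$ and $F_1=F$ on $B$. For a smooth $J>0$ that equals $1$ outside a compact set, let
$$\Psi[J](y):=\Big(\int_0^{y_1}J(u,y_2,\dots,y_m)\,du,\ y_2,\dots,y_m\Big).$$
This is a diffeomorphism with Jacobian determinant $J$. The maps $V_\tau:=F_\tau\circ\Psi[\det DF_\tau]^{-1}$ preserve volume, so $V_1\in\mathcal S$.

Choose a smooth compactly supported $q\ge0$ with $e^{-q}=\det DF$ on $B$. The path $\Psi[e^{-\tau q}]$ is generated by fields with nonpositive divergence, so $\Psi[e^{-q}]\in\mathcal S$. Finally, $V_1\circ\Psi[e^{-q}]=F$ on $B$. ∎

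**Lemma 3.** *(a) For $n\ge4$, the chain $\dot x=Sx$, with $S:=L-L^{\mathsf T}$, has a solution with a rich interval whose closure lies in $(0,1)$.*

*(b) For $n=3$, there is a closed reference with a rich interval whose closure consists of free times. On this closure, $v_2,\dot v_2$ are linearly independent, and so are $\ell_2,\dot\ell_2$.*

*Proof.* (a) The range of $S$ is $\mathbb R^n$ for even $n$, and is $\{z_1+z_3+\dots+z_n=0\}$ for odd $n$. So we can choose a solution with $z_1=0$ and $z_2,\dots,z_n\ne0$ at $t_0:=1/2$. Let $\mathcal I$ be a small interval about $t_0$, and let $\mathcal G$ be the group generated by (9).

Put $\ell:=\ell_2(t_0)=e_1^{\mathsf T}U(t_0)$. At $t_0$, the vectors $v_2,\dots,v_{n-1}$ form a basis of $\ker\ell\subset E$, because $z_n\ne0$. The set of $v\in\ker\ell$ such that $I+cv\ell\in\mathcal G$ for all $c$ is a subspace containing $v_2$. If it contains $v_i$ with $i<n-1$, then conjugation by $I+v_{i+1}\ell_{i+1}$ shows that it contains $v_i+v_{i+1}$, since $\ell_{i+1}v_i=1$. Hence $\mathcal G$ contains all transvections fixing $\ker\ell$. By conjugation, the same holds for $\ker(\ell g)$, for every $g\in\mathcal G$.

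It suffices to show that the span $W$ of the functionals $\ell g$ is $E^*$. Indeed, $\mathcal G$ then contains all elementary transvections in some basis.

Taking $g=I+v_i(t)\ell_i(t)$ gives $(\ell v_i(t))\,\ell_i(t)\in W$. The analytic function $\ell v_i(t)=e_1^{\mathsf T}e^{S(t_0-t)}e_i$ is not identically zero, since $e_1^{\mathsf T}S^{i-1}e_i\ne0$. Thus $\ell_i(t)\in W$ for all $i$ and all $t\in\mathcal I$.

Suppose that $y\in E$ is annihilated by $W$, and let $y(t):=U(t)y$. Then there are smooth functions $\alpha,\beta$ on $\mathcal I$ such that $y_j=\alpha z_j$ for odd $j$ and $y_j=\beta z_j$ for even $j$. At $t_0$, the equations $\dot y_1=-y_2$, $\dot z_1=-z_2$ and $z_1=0$ give $\alpha z_2=\beta z_2$. Hence $y$ is a multiple of $z(0)$, and so $y=0$.

(b) Let $\psi$ be smooth and compactly supported, with $\psi(u)=1-4u^2+\frac83u^4$ on $[-2,2]$. For small $\epsilon>0$, consider the chain
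$$\dot x_1=-x_2+\epsilon\psi(x_2),\qquad\dot x_2=x_1-x_3,\qquad\dot x_3=x_2+\epsilon\psi(x_2).$$
Write $(x_1-x_3)/\sqrt2=a\cos\theta$, $x_2=a\sin\theta$, and $c=(x_1+x_3)/2$. Then
$$\dot a=0,\qquad\dot\theta=\sqrt2,\qquad\dot c=\epsilon\psi(a\sin\theta).$$
For $a<2$, the mean of $\psi(a\sin\theta)$ is $(1-a^2)^2$. So the flow over time $T=\sqrt2\pi$ only adds $\epsilon T(1-a^2)^2$ to $c$. A solution with $a=1$ and $\theta(0)=-\pi$ is therefore a closed reference.

The time $t_0:=T/2$ is free, because $z_3(t_0)=\epsilon$ and $\gamma_1-\gamma_3$ has its only maximum there. Let $\lambda$ be the differential of the first integral $a$ at $\gamma(0)$. Then $\lambda v_2(t)=\sin\theta(t)$ has a simple zero at $t_0$, whereas $v_2(t_0)\ne0$. Thus $v_2,\dot v_2$ are independent near $t_0$. Differentiating $\ell_2v_2=0$ shows that $\ell_2,\dot\ell_2$ are independent as well. Since transvections in two independent directions generate $SL_2(\mathbb R)$, a small interval about $t_0$ is rich. ∎

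*Proof of Theorem 2.* Take the reference and the interval $\mathcal I$ from Lemma 3. Define $\Gamma$ on $\mathcal I$ as in Lemma 1. Choose $\delta$ so that $4\Gamma\delta$ is less than the distance of the couplings from $\{s_1,s_2\}$. Lemma 2 gives controls $Y^1,\dots,Y^N$ of size less than $\delta$ whose composition is within $\varepsilon/2$ of $F$ in $C^r(B)$.

We must arrange that these controls act on separate passes of one orbit. We use the following consequence of continuous dependence. The composition changes arbitrarily little in $C^r(B)$ if $v_i,\ell_i,\hat\ell_i$ are changed uniformly little. The same holds if the controls are multiplied by a cutoff $\chi(t)\in[0,1]$ that equals $1$ outside a set of small measure.

*Case $n\ge4$.* Since $e^{St}$ is orthogonal, there are times $0=t_1<\dots<t_N$, more than one unit apart, with every $e^{St_j}$ as close to $I$ as we wish.

We next replace $S$ by a nearby skew-symmetric tridiagonal $\tilde S$ whose flow is periodic, with minimal period $T>t_N+1$. To do so, note that $S$ is similar to $\sqrt{-1}$ times a Jacobi matrix with zero diagonal and the same couplings. By the Gram–Schmidt process, a Jacobi matrix depends continuously on its spectral measure at $e_1$, and its diagonal vanishes exactly when that measure is even. Moving the atoms symmetrically therefore realizes any nearby frequencies. There are at least two positive frequencies. Choose them all rational, with the ratio of two of them having a large reduced denominator. Then $T$ is as large as required.

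For $2\le i\le n-1$ and $0<u<T$, let $H_i(u)$ consist of rows $i-1$ and $i+1$ of $e^{\tilde Su}-I$. We claim that $H_i(u)\ne0$. Otherwise, the complexified range of $e^{\tilde Su}-I$ contains an eigenvector $x$ of $\tilde S$ with nonzero eigenvalue and $x_{i-1}=x_{i+1}=0$. Row $i$ of the eigenvalue equation gives $x_i=0$, and the three-term recurrence then gives $x=0$, a contradiction.

Since $n\ge4$, rows $i-1$ and $i+1$ of $\tilde S$ are independent. So $H_i(u)$ has rank two for small $u$, and by analyticity for all but finitely many $u$. Therefore $Z:=\bigcup_{i,u}\ker H_i(u)$ is a null set. By Fubini's theorem, there is a solution $\tilde\gamma$ of $\dot x=\tilde Sx$, starting arbitrarily close to $\gamma(0)$, that avoids $Z$ at almost every time. It is a closed reference, and almost every time in each interval $t_j+\mathcal I$ is free.

Identify its section with $E$ by a rotation close to the identity. Its data $v_i,\ell_i,\hat\ell_i,z$ on $t_j+\mathcal I$ are then uniformly close to the original data on $\mathcal I$. On $t_j+\mathcal I$, use the functions $G_i$ of $Y^j$, multiplied by a cutoff supported in the free times. The resulting control $Y$ has $P_Y$ within $3\varepsilon/4$ of $F$. Apply Lemma 1, with $\iota(y):=\tilde\gamma(0)+\rho y$.

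*Case $n=3$.* We drop the index $i=2$. Fix a nonzero bump function $\alpha\ge0$ in $\mathcal I$, and let $X(t):=\alpha(t)v(t)\ell(t)$. Write $\ell=c(t)v^{\mathsf T}\mathcal J$, where $\mathcal J$ is a rotation of $E$ by $\pi/2$ and $c$ never vanishes. The direction of $v$ varies, so $\int\alpha c\,vv^{\mathsf T}dt$ is definite. Hence $\det\int X\,dt>0$.

Let $R\in SL(E)$ be the transition matrix of $\dot y=\mu Xy$ over $[0,T]$. Then
$$2-\operatorname{tr}R=\det(R-I)=\mu^2\det\!\int X\,dt+O(\mu^3).$$
So there are arbitrarily small $\mu>0$ for which $R$ is conjugate to a rotation by $\pm2\pi/Q$, with an integer $Q\ge N$.

Fix $y^1(0)\ne0$, and let $y^1,\dots,y^Q$ be the solutions with $y^j(0)=R^{j-1}y^1(0)$. The difference $w$ of two of them never vanishes, and $\frac d{dt}(\ell w)=\dot\ell w$. By Lemma 3(b), the zeros of $\ell w$ on $\bar{\mathcal I}$ are simple. Thus the numbers $\ell y^j$ are pairwise distinct except at finitely many times. Let $\chi$ be a cutoff that vanishes near those times. Writing $G^j$ for the function of $Y^j$, define a control $Y$ by
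$$G(t,\xi,\zeta):=\mu\alpha(t)g(\xi)+\chi(t)\sum_{j=1}^N\nu\,G^j\Big(t,\frac{\xi-\ell y^j}\nu,\frac{\zeta-\hat\ell y^j}\nu\Big).$$
Here $g$ is smooth and compactly supported, $|g'|\le1$, and $g(\xi)=\xi$ near all values of the $\ell y^j$. For small $\nu$, the terms of the sum have disjoint supports. So $Y$ has size less than $2\delta$ when $\mu$ is small.

Put $\eta:=(y-y^j(t))/\nu$. For bounded $\eta$ and small $\nu$, the equation $\dot y=Y$ reads exactly
$$\dot\eta=\mu X\eta+\chi Y^j(t,\eta),$$
where $Y^j:=0$ for $j>N$. Hence the first return of $P_Y$ from $y^1(0)+\nu B$ to $y^1(0)+\nu B'$ takes $Q$ steps. In the coordinate $\eta$, it consists of $N$ maps close to $P_{Y^1},\dots,P_{Y^N}$, followed by $R^{Q-N}=R^{-N}$, which is close to $I$. Choosing $\mu$, then $\chi$, then $\nu$ makes this map lie within $3\varepsilon/4$ of $F$. Apply Lemma 1, with $\iota(y):=\gamma(0)+\rho(y^1(0)+\nu y)$.

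In both cases, for small $\rho$, the system $f^\rho$ is a chain with $f^\rho_{i,i}\le0$ that has the required return map. The trajectories from $\iota(B)$ return transversally to the relative interior of the compact disk $\iota(B')$ and avoid the disk in between. The conclusion therefore persists for $h(x):=f^\rho(x)-dx$ with $d>0$ small. ∎

**Remark 3.** The hypothesis on $\det DF$ reflects a true constraint. A return map of a damped chain preserves orientation and, by Liouville's formula, strictly decreases the flux measure on the section. The restriction $n\ge3$ is also necessary, since a damped planar chain has no periodic orbits by Bendixson's criterion.

## V. Applications

### A. A chain in a feedback loop

The GLS considered in [14, Sec. V-A] closes a chain through a scalar nonlinearity:
$$\dot x=h(x)-e_p\Phi(x_q).\tag{10}$$

**Corollary 1.** *Suppose that $h$ is a $d$-damped chain and that $\Phi$ is $C^1$ with $|\Phi'|\le g$. Then (10) is $k$-contracting if*
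$$d>\frac\Delta k\sum_{j=1}^k\cos\frac{j\pi}{n+1}+\frac gk.$$

*Proof.* The feedback adds to the Jacobian a matrix of rank at most one and norm at most $g$. Its symmetric part has at most one positive eigenvalue, which is at most $g$. So the eigenvalue sum in the proof of Theorem 1 grows by at most $g$. ∎

This test involves no second derivatives of $h$. Since $\Phi=0$ is allowed, Theorem 1 shows that no condition using only these bounds can lower the required damping by more than $g/k+O(s_2\sqrt{\log n/n})$.

For example, take $s_1=1$, $s_2=3$, $d=1.3$, and fix $g$. We have $2\operatorname{sinc}(0.5)\approx1.273$ and $2\operatorname{sinc}(0.48)\approx1.324$. So for large $n$, every system (10) is $\lceil n/2\rceil$-contracting, while some are not $\lfloor0.48n\rfloor$-contracting.

### B. Failure of $k$-contraction on a compact invariant set

**Corollary 2.** *For all $n\ge3$ and $0<s_1<s_2$, there are $d>0$ and a $d$-damped chain with a periodic orbit that has $n-2$ Floquet multipliers outside the unit circle. For every $k<n$, the estimate (1) fails on this orbit. In particular, $d_{n,k}>0$ for $k<n$, whereas $d_{n,n}=0$.*

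*Proof.* Apply Theorem 2 to $F=\operatorname{diag}(2,\dots,2,2^{-m})$. Its hyperbolic fixed point persists under $C^1$-small perturbations. The resulting orbit has $n-2$ multipliers close to $2$, and the multiplier $1$ along the flow. So its monodromy matrix $R$ has $\operatorname{sr}R^{(k)}>1$ for all $k\le n-1$. The equality $d_{n,n}=0$ follows from (5). ∎

In the same way, taking for $F$ a rescaled area-preserving Hénon horseshoe map [7], times a contraction in any remaining variables, gives a damped chain with a suspended horseshoe.

## VI. Conclusion

The term $\dot\Theta\Theta^{-1}$ in the analysis of a sign-stable chain reflects real growth. For long chains, the worst-case damping needed for uniform $k$-contraction is asymptotically $\Delta\operatorname{sinc}(k/n)$, and the Euclidean metric attains this value. With weak damping and $n\ge3$, return maps approximate all orientation-preserving, volume-nonincreasing embeddings of a ball.

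Two questions remain open. The first is the exact value of $d_{n,k}$ for fixed $n$. The second is how much damping rules out sustained oscillation. Theorem 1 shows that $d\ge\Delta$ suffices at every length, but the damping in Theorem 2 is small and not quantified.
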